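# Collective Stochastic Discrete Choice Problems: Existence and Number of Equilibria of the Min-LQG Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Min-LQG game of Salhab, Malhamé and Le Ny, an infinite population of agents, driven by nondegenerate noise, splits among $l$ destinations under social pressure. Those authors identify the equilibria with the fixed points of a finite dimensional map and prove existence. They assume that the control and noise matrices are matched and that a nonsymmetric Riccati equation is solvable. We remove the first assumption, and replace the second by a determinant condition that fails only at isolated horizons.

We then count the equilibria of a uniform, controllable population with collinear destinations, in any state dimension. For Gaussian initial states there are at most $2l-1$, and this bound is attained. For two destinations and a log-concave initial law there are at most three. In the scalar binary game, an initial law gives at most three equilibria for all parameter values if and only if it is unimodal. If it is also symmetric about its mean, an explicit inequality decides between two cases. Either the equilibrium is unique for every social weight, or there is exactly one equilibrium below a critical weight and there are exactly three above it.

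**Index Terms.** Mean field games, discrete choice models, multiplicity of equilibria.

## I. Introduction

Voters who settle on a candidate during a campaign, or robots that distribute themselves among several sites, make a discrete choice gradually. Moving towards an alternative takes effort, straying from the group is costly, and random events can undo an early preference. For such a population, one wants to know whether a self-consistent collective behavior exists and how many there are.

For static binary choices, the answer is well understood. In the logit model of Brock and Durlauf [1], one equilibrium gives way to three when the social interaction is strong enough. Gordon *et al.* [2] relate the number of equilibria to the shape of the distribution of private preferences. In these models, that distribution and the interaction strength are given.

Salhab, Malhamé and Le Ny formulated a dynamic counterpart, first with deterministic dynamics [3] and then with noise [4]. The latter is the Min-LQG game. Their main result [4, Theorem 5] puts its equilibria in bijection with the fixed points of a map on stochastic matrices, and shows that a fixed point exists. Their simulations of a scalar binary example show one equilibrium for a social weight $Q<21$ and three for $Q>21$.

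The closest later work is by Rezaei Lori and Grover [5], who treat the scalar game with two opposite destinations and a standard Gaussian initial law. They prove that the symmetric fixed point is stable for small $Q$ and unstable for large $Q$. Hence there are *at least* three equilibria for large $Q$. That the transition happens only once, and that no other equilibria appear, is supported there by computation.

Exact counts are known for some other mean field games, such as an example of Bardi and Fischer [6] and two-state models [7], [8].

### A. Mean Field Approach and Contributions

We work with the infinite population limit of mean field game (MFG) theory [9], [10]. Section II recalls the model. The contributions are as follows.

1. Section III obtains the best response without the matching condition of [4]. That condition requires at least as many inputs as states, so it excludes, for instance, agents that control only their acceleration.
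2. Section IV proves the main theorem of [4] without the matching condition and for every horizon outside a discrete set. At each exceptional horizon, existence fails for suitable type-dependent initial means.
3. Section V reduces the game of a uniform, controllable population with collinear destinations to a static choice model. This gives the bound $2l-1$ for Gaussian initial laws, and the bound three for two destinations and log-concave initial laws. In the scalar binary game, it characterizes the initial laws that never give more than three equilibria. For symmetric unimodal laws, it gives the exact number at every $Q$, which proves the form of the bifurcation diagrams computed in [4] and [5].

The counting rests on one observation: the defect in the fixed point equation extends to a martingale along the optimal trajectory, and its terminal value is a piecewise affine function of the state. We combine this with the classical principle that a one dimensional diffusion cannot create sign changes [11], [12].

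Section VI gives examples and Section VII concludes. The proofs are in the appendices.

### B. Notation

As in [4], $\|x\|_Q^2=\frac12x'Qx$. A prime denotes the transpose of a matrix, or the derivative of a function of one real variable.

For $\varphi:\mathbb R\to\mathbb R$, the number of sign changes $\mathrm{sc}(\varphi)$ is the supremum of the integers $r$ for which there are continuity points $y_0<\dots<y_r$ with $\varphi(y_{i-1})\varphi(y_i)<0$ for all $i$.

A law on $\mathbb R$ is *unimodal* if its distribution function is convex to the left of some point and concave to its right. Gaussian and log-concave laws may be degenerate.

## II. Mathematical Model

There are $k$ types of agents, in proportions $\alpha_1,\dots,\alpha_k$, and $l\ge2$ distinct destinations $p_1,\dots,p_l\in\mathbb R^n$. A superscript $s$ indicates the type and is omitted when one type is considered.

Given a continuous path $\bar x$ for the population mean, a generic agent has dynamics and cost
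$$dx=(Ax+Bu)\,dt+\sigma\,dw,\tag{1}$$
$$\mathcal J(u)=\mathbb E\Big[\int_0^T\big(\|x-\bar x\|_Q^2+\|u\|_R^2\big)dt+\min_j\|x(T)-p_j\|_M^2\;\Big|\;x(0)\Big].\tag{2}$$
Here $Q\succeq0$, $R\succ0$, $M\succ0$, and $\sigma$ is invertible. The initial state is independent of the Brownian motion $w$, has a finite second moment, and has mean $m_0$. Its law may depend on the type. Admissible controls are progressively measurable and square integrable. We write
$$S=BR^{-1}B',\qquad \mathcal W_j=\{x:\|x-p_j\|_M\le\|x-p_i\|_M\text{ for all }i\}.$$

**Definition 1.** Let $x_*^s$ be the optimal state of type $s$ in response to $\bar x$. The path $\bar x$ is an *equilibrium* if $\bar x=\sum_s\alpha_s\mathbb Ex_*^s$. The *choice distribution matrix* (CDM) of $\bar x$ has entries $\mathbb P(x_*^s(T)\in\mathcal W_j^s)$.

The following matching condition is Assumption 1 of [4]. We use it only where stated. It holds automatically if $n=1$ and $B\ne0$.

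**Assumption 1.** $S=\eta\sigma\sigma'$ for some $\eta>0$.

## III. The Min-LQG Tracking Problem and the Generic Agent's Best Response

We first remove the linear quadratic part of the problem. Fix any reference point $c\in\mathbb R^n$, and let
$$\begin{aligned}
\dot\Pi&=\Pi S\Pi-A'\Pi-\Pi A-Q,&\Pi(T)&=M,\\
\dot\beta&=-(A-S\Pi)'\beta+Q\bar x,&\beta(T)&=-Mc,\\
\dot\Phi&=-\Phi(A-S\Pi),&\Phi(T)&=I_n.
\end{aligned}\tag{3}$$
If $p_j$ were the only destination, the optimal feedback would be
$$u^{(j)}(t,x)=-R^{-1}B'\big(\Pi x+\beta-\Phi'M(p_j-c)\big).$$
Define
$$z(t,x)=\Phi(t)x-c-\int_t^T\Phi S\beta\,d\tau,\qquad a=\Phi\sigma\sigma'\Phi',\qquad b=\Phi S\Phi',$$
$$f(z)=\max_j\big\{(p_j-c)'Mz-\|p_j-c\|_M^2\big\}.$$
What remains of the control problem is described by
$$U_t+\tfrac12\mathrm{Tr}(a\nabla^2U)+\tfrac12\nabla U'b\nabla U=0,\qquad U(T,\cdot)=f,\tag{4}$$
$$dZ=b\,\nabla U(t,Z)\,dt+\Phi\sigma\,dw.\tag{5}$$
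Neither equation involves $\bar x$. Put
$$\rho_j(t,z)=\mathbb P\big(c+Z(T)\in\mathcal W_j\mid Z(t)=z\big).$$

**Theorem 1.** For any matrix $B$, the following statements hold.

(i) Equation (4) has a unique solution that is continuous on $[0,T]\times\mathbb R^n$ and is smooth with bounded gradient on $[0,T)\times\mathbb R^n$. On the latter set, the $\rho_j$ are continuous and
$$\nabla U=\sum_j\rho_jM(p_j-c).\tag{6}$$

(ii) The unique optimal control for (1)–(2) is given by the feedback
$$u_*(t,x)=\sum_j\rho_j\big(t,z(t,x)\big)\,u^{(j)}(t,x).\tag{7}$$
Under this control, $z(t,x_*(t))$ solves (5).

The proof is in Appendix A. Thus an agent weights each $u^{(j)}$ by its current probability of ending in $\mathcal W_j$. Under Assumption 1, a convex combination of this form is found in [4] through the Hopf–Cole transformation. In the symmetric scalar case, [5, Lemma 5.3] shows that its weights solve the backward Kolmogorov equation.

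## IV. The Mean Field Equations and the Fixed Point Problem

Let $\mathcal S$ be the set of $k\times l$ row stochastic matrices. Following [4], associate with $\Lambda\in\mathcal S$ the boundary value problem
$$\begin{aligned}
\dot m^s&=A^sm^s-S^sq^s,&m^s(0)&=m_0^s,\\
\dot q^s&=-(A^s)'q^s-Q^s\Big(m^s-\sum_r\alpha_rm^r\Big),&q^s(T)&=M^s\big(m^s(T)-\bar p^s\big),
\end{aligned}\tag{8}$$
where $\bar p^s=\sum_j\Lambda_{sj}p_j$. Let bold letters denote block diagonal matrices over the types. Let $L$ be the matrix of the map $(m^s)_s\mapsto(m^s-\sum_r\alpha_rm^r)_s$. Define square matrices $D_1,D_2$ by
$$[D_1\;\;D_2]=[-\mathbf M\;\;I_{nk}]\exp\left(T\begin{bmatrix}\mathbf A&-\mathbf S\\-\mathbf QL&-\mathbf A'\end{bmatrix}\right),\qquad\Delta(T)=\det D_2.$$
With stacked vectors, the terminal condition in (8) reads
$$D_1m(0)+D_2q(0)=-\mathbf M\bar p.\tag{9}$$
So (8) is uniquely solvable when $\Delta(T)\neq0$. In that case put $\bar x^\Lambda=\sum_s\alpha_sm^s$, let $z^s_\Lambda$ be the function $z$ of type $s$ for this path, and define $F:\mathcal S\to\mathcal S$ by
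$$F(\Lambda)_{sj}=\mathbb E\,\rho_j^s\big(0,z^s_\Lambda(0,x^s(0))\big).\tag{10}$$
The matrix $\Lambda$ enters (10) only through an affine shift of the argument.

**Theorem 2.** Without Assumption 1, the following statements hold.

(i) If $\Delta(T)\ne0$, then $\Lambda\mapsto\bar x^\Lambda$ is a bijection from the fixed points of $F$ onto the equilibria.

(ii) If $\Delta(T)\ne0$, then $F$ is continuous and an equilibrium exists.

(iii) If $k=1$, then $\Delta(T)\ne0$ for every $T>0$. If also $(A,B)$ is controllable, the paths $\bar x^\Lambda$ are bounded uniformly in $M$, $Q$ and $\Lambda$.

(iv) The zeros of $\Delta$ are isolated. If $\Delta(T)=0$, there are initial means $m_0^1,\dots,m_0^k$ for which no equilibrium exists.

The proof is in Appendix B.

**Remark 1.** Assumption 2 of [4] is the solvability on $[0,T]$ of
$$\dot\pi=\pi\mathbf S\pi-\mathbf A'\pi-\pi\mathbf A-\mathbf QL,\qquad\pi(T)=\mathbf M.$$
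(The last term is printed there with the opposite sign. We use the sign given by that paper's adjoint equation.) If $\pi$ exists, every solution of (8) with $m(0)=0$ and $\bar p=0$ satisfies $q=\pi m$, so $q(0)=0$. The same holds for shorter horizons. That assumption therefore restricts $T$ to lie before the first positive zero of $\Delta$. Example 1 shows that such zeros occur.

## V. The Number of Equilibria

Throughout this section we make the following assumption. Collinearity is automatic if $n=1$ or $l=2$.

**Assumption 2.** The population is uniform ($k=1$), the pair $(A,B)$ is controllable, and the destinations lie on a line.

Choose $c$ on this line and write $p_j=c+d_je$, with $e'Me=1$ and $d_1<\dots<d_l$. If $l=2$, take $c$ to be the midpoint, so that $d_2=-d_1=:d$. Let $\hat d(y)$ be the $d_j$ nearest to $y$, with ties broken arbitrarily.

Now $f(z)=f_1(e'Mz)$, where $f_1(y)=\max_j(d_jy-d_j^2/2)$. By uniqueness, $U(t,z)=U_1(t,e'Mz)$. Put
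$$\psi=\partial_yU_1,\qquad a_1=e'MaMe,\qquad b_1=e'MbMe,\qquad G=\int_0^Te^{At}Se^{A't}dt,$$
and write $\gamma_Q=\int_0^Tb_1\,dt$ to show the dependence on $Q$. Finally, let
$$\begin{aligned}
H&=e'M(I_n+GM)^{-1}(e^{AT}m_0-c),&J&=\gamma_0-\gamma_Q,\\
\xi&=e'M\Phi(0)\big(x(0)-m_0\big),&\Psi(y)&=\mathbb E\,\psi(0,y+\xi).
\end{aligned}$$

**Lemma 3.** Under Assumption 2, the map $\Lambda\mapsto\mu=\sum_j\Lambda_{1j}d_j$ is a bijection from the fixed points of $F$ onto the solutions of
$$\mu=\Psi(H+J\mu).\tag{11}$$
The number $\gamma_Q$ is nonincreasing in $Q$ for the order $\preceq$, and
$$\gamma_0=e'M(I_n+GM)^{-1}GMe>0.$$
The function $\Psi$ is bounded and real analytic. In particular, the number $N_e$ of equilibria is finite.

Equation (11) has the form studied in [1], [2], with private bias $H$ and social coupling $J$. Here, however, $\Psi$ comes from a control problem and changes with $Q$.

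Call $p_j$ *self-sustaining* if the point
$$(I_n+GM)^{-1}(e^{AT}m_0+GMp_j)$$
lies in the interior of $\mathcal W_j$. This point is $\bar x^\Lambda(T)$ when $\Lambda$ sends everyone to $p_j$. Let $\nu$ be the number of self-sustaining destinations. It depends on neither $Q$ nor $\sigma$.

**Theorem 4.** Under Assumption 2, the following statements hold.

(i) If $x(0)$ is Gaussian, then $N_e\le2\nu-1\le2l-1$.

(ii) If $n=1$ and $x(0)$ is Gaussian, then $N_e=2\nu-1$ for all sufficiently large $Q$. Moreover, $\nu=l$ when $M$ is sufficiently large.

(iii) If Assumption 1 holds and $x(0)$ is deterministic, then $N_e$ is nondecreasing in $Q$.

(iv) If $l=2$ and $x(0)$ has a log-concave law, then $N_e\le3$. Under Assumption 1, it suffices that $l=2$ and that $\xi$ be unimodal.

(v) Let $n=1$ and $l=2$, and suppose that the law of $x(0)$ is not unimodal. For any $A$, $B\neq0$, $R$, $M$, $T$ and $Q>0$, there are $\sigma,p_1,p_2$ such that $N_e\ge5$.

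By (iv) and (v), an initial law gives at most three equilibria in every scalar binary game if and only if it is unimodal.

We next follow the scalar binary game as $Q$ varies. Its coefficients are explicit. With $\lambda=\sqrt{A^2+SQ}$, and limits understood at $\lambda=0$,
$$\gamma_Q=\frac{MS}{\lambda\coth\lambda T+MS-A},\qquad\Phi(0)=\frac{\gamma_Q}{MS}\,\frac{\lambda}{\sinh\lambda T}.\tag{12}$$
The function $\psi(0,\cdot)$ is given by (20) below with $\tau=\gamma_Q$. Define
$$H_*(Q)=\max_{y\ge0}\,\{J\Psi(y)-y\}.$$

**Theorem 5.** Let $n=k=1$, $l=2$, $B\ne0$ and $p_1<p_2$. Let the law of $x(0)$ be unimodal and symmetric about an arbitrary mean $m_0$. Consider the inequality
$$\Big|e^{AT}m_0-\frac{p_1+p_2}2\Big|<MG\,\frac{p_2-p_1}2.\tag{13}$$

(i) If (13) fails, the equilibrium is unique for every $Q\ge0$.

(ii) If (13) holds, then $Q_c=\max\{Q:H_*(Q)\le|H|\}$ lies in $(0,\infty)$, and
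$$N_e=\begin{cases}1,&Q<Q_c,\\1,&Q=Q_c\text{ and }H=0,\\2,&Q=Q_c\text{ and }H\ne0,\\3,&Q>Q_c.\end{cases}$$
For $Q>Q_c$, the slope of $\mu\mapsto\Psi(H+J\mu)$ lies in $(0,1)$ at the two outer fixed points and exceeds one at the middle one.

(iii) If $H=0$, the gain $J\Psi'(0)$ is strictly increasing in $Q$ and equals one at $Q_c$. For $Q>Q_c$, the fixed points are $0$ and $\pm\mu(Q)$. The function $\mu(Q)$ increases continuously and strictly from $0$ to $d$ as $Q$ goes from $Q_c$ to infinity.

The results of this section, including (12), are proved in Appendix C.

## VI. Examples

**Example 1 (beyond the Riccati equation).** Take $n=k=2$, $\alpha_1=\alpha_2=\frac12$ and $A^s=0$. Choose positive definite $S^s,Q^s$ with
$$S^1Q^1=\begin{bmatrix}1&6\\0&3\end{bmatrix},\qquad S^2Q^2=\begin{bmatrix}3&0\\6&1\end{bmatrix}.$$
This is possible because a matrix $VDV^{-1}$, with $D$ positive diagonal, is the product of $VV'$ and $(V^{-1})'DV^{-1}$. Put $B^s=\sigma^s=(S^s)^{1/2}$, $R^s=I_2$ and $M^s=(S^s)^{-1}$.

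The homogeneous version of (8) becomes
$$\ddot m^s=S^sQ^s\big(m^s-\tfrac12(m^1+m^2)\big),\qquad m^s(0)=0,\qquad\dot m^s(T)=-m^s(T).$$
Let $\delta(t)=(\sin t,-\sin t)'$. The functions $m^1=-\frac12S^1Q^1\delta$ and $m^2=\frac12S^2Q^2\delta$ satisfy $m^1-m^2=\delta$ and solve this problem at $T=3\pi/4$. So the Riccati assumption of [4] fails for all $T\ge3\pi/4$. Theorem 2 gives an equilibrium for all $T$ outside a discrete set.

**Example 2 (the simulations of [4] and [5]).** In [4], $A=0.1$, $B=0.2$, $R=5$, $M=500$, $T=2$, $p_2=-p_1=10$ and $x(0)\sim\mathcal N(0.3,1)$. The two sides of (13) are about $0.37$ and $98$. By Theorem 5(ii), for every $\sigma\ne0$ there is a single transition from one equilibrium to exactly three. In [5], $m_0=0$, and Theorem 5(iii) gives the entire pitchfork.

**Example 3 (the role of collinearity).** Take two independent copies of Example 2 with $Q>Q_c$. They form a planar game with the four destinations $(\pm10,\pm10)$. The cost separates, so there are at least $9>2l-1$ equilibria. Thus collinearity cannot be dropped from Theorem 4(i).

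## VII. Conclusion

The fixed point description of the Min-LQG game requires no matching between control and noise, and it holds at all but isolated horizons. For a uniform, controllable population with collinear destinations, the game reduces to a scalar static choice equation. This yields sharp bounds for Gaussian initial laws, and the complete bifurcation diagram of the scalar binary game with a symmetric unimodal initial law. We have not counted equilibria for several types or for general configurations of destinations.

## Appendix A

### Proof of Theorem 1

*Construction of $U$.* Let $C_0=\max_j|M(p_j-c)|$. Let $g(t,\theta)$ be $\frac12\theta'b(t)\theta$ multiplied by a smooth, compactly supported function of $\theta$ that equals one for $|\theta|\le C_0+1$.

Let $P_{t,s}$ be convolution with $\mathcal N(0,\int_t^sa)$. Since $a$ is uniformly positive definite,
$$\|\nabla P_{t,s}\varphi\|_\infty\le C(s-t)^{-1/2}\|\varphi\|_\infty.$$
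As $g$ is bounded and Lipschitz in $\theta$, the right side of
$$\theta(t)=P_{t,T}\nabla f+\int_t^T\nabla P_{t,s}\,g(s,\theta(s))\,ds\tag{14}$$
is a contraction on bounded Borel functions, for the norm $\sup e^{-K(T-t)}|\theta(t,z)|$ with $K$ large. Let $\theta$ be its fixed point, and put
$$U(t)=P_{t,T}f+\int_t^TP_{t,s}\,g(s,\theta(s))\,ds.$$
Then $U$ is continuous, $\nabla U=\theta$, and $U_t+\frac12\mathrm{Tr}(a\nabla^2U)+g(t,\nabla U)=0$ in distributions.

The source term is bounded, so interior parabolic estimates make $\nabla U$ Hölder continuous away from $t=T$. Repeated Schauder estimates [13] then show that $U$ is smooth for $t<T$. They also bound the derivatives of $\theta$ on $[0,T']\times\mathbb R^n$ for each $T'<T$.

*Removal of the cutoff.* Consider $dZ=\nabla_\theta g(t,\theta(t,Z))\,dt+\Phi\sigma\,dw$. The drift is bounded, and is Lipschitz in $Z$ on each $[0,T']$. So there is a unique strong solution, continuous up to $T$. By Girsanov's theorem, the law of $Z(T)$ is equivalent to Lebesgue measure.

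Differentiating the equation for $U$ and applying Itô's formula shows that $\theta(t,Z(t))$ is a bounded martingale. By (14),
$$|\theta(t)-P_{t,T}\nabla f|\le C\sqrt{T-t}.$$
Also, $\nabla f$ is locally constant outside finitely many hyperplanes. Hence $\theta(t,Z(t))\to\nabla f(Z(T))$ almost surely, and
$$\theta(t,z)=\mathbb E[\nabla f(Z(T))\mid Z(t)=z].$$
In particular $|\theta|\le C_0$, so the cutoff is inactive. Thus $U$ solves (4), $Z$ solves (5), and (6) holds.

*Continuity.* Let $\varphi$ be Borel, of at most linear growth, and continuous almost everywhere. Put $X^{t,z}(s)=z+\int_t^s\Phi\sigma\,dw$. Girsanov's theorem gives
$$\mathbb E[\varphi(Z(T))\mid Z(t)=z]=\mathbb E\big[\varphi(X^{t,z}(T))\,\mathcal E^{t,z}\big].\tag{15}$$
Here $\mathcal E^{t,z}$ is the stochastic exponential over $[t,T]$ with the bounded integrand $(\Phi\sigma)^{-1}b\,\theta(s,X^{t,z}(s))$.

For $t<T$, both factors are continuous in probability in $(t,z)$ and have locally bounded moments of every order. So (15) is continuous on $[0,T)\times\mathbb R^n$. Taking indicator functions gives the continuity of $\rho_j$.

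*Optimality.* Write $u=-R^{-1}B'(\Pi x+\beta)+v$. Then $u$ is admissible if and only if $v$ is. By (3), the process $Z=z(t,x(t))$ satisfies
$$dZ=\Phi Bv\,dt+\Phi\sigma\,dw,\qquad Z(T)=x(T)-c.$$
The terminal cost equals $\|x(T)-c\|_M^2-f(Z(T))$. The usual completion of squares for LQG tracking therefore shows that $\mathcal J(u)$ equals a term independent of $u$ plus the left side of
$$\mathbb E\Big[\int_0^T\|v\|_R^2dt-f(Z(T))\Big]=-U(0,Z(0))+\mathbb E\int_0^T\big\|v-R^{-1}B'\Phi'\nabla U(t,Z)\big\|_R^2dt.\tag{16}$$
Expectations here are conditional on $x(0)$. Identity (16) follows from Itô's formula on $[0,T']$, equation (4), and the limit $T'\uparrow T$.

The unique minimizer is thus $v=R^{-1}B'\Phi'\nabla U(t,Z)$. With (6), this proves (ii).

The same calculation applies from any $(t,z)$ and to any solution of (4) in the stated class. It identifies that solution with
$$\sup_v\mathbb E\Big[f\Big(z+\int_t^T\Phi Bv\,ds+\int_t^T\Phi\sigma\,dw\Big)-\int_t^T\|v\|_R^2ds\Big].$$
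This proves uniqueness. It also shows that $U$ is convex in $z$. ∎

## Appendix B

### Proof of Theorem 2

Fix a type, a path $\bar x$ and a vector $\bar p$, and suppose that $\dot m=Am-Sq$. Put
$$r=q-\Pi m-\beta+\Phi'M(\bar p-c).$$
From (3),
$$\dot r+(A-S\Pi)'r=\dot q+A'q+Q(m-\bar x),\qquad r(T)=q(T)-M(m(T)-\bar p).$$
So the conditions $\dot q=-A'q-Q(m-\bar x)$ and $q(T)=M(m(T)-\bar p)$ hold if and only if $r=0$. In that case
$$\dot m=(A-S\Pi)m-S\beta+S\Phi'M(\bar p-c).\tag{17}$$
Conversely, a solution of (17), with $q$ defined by $r=0$, satisfies all these conditions.

By Theorem 1, the expectation of the $j$th weight in (7) is $\mathbb P(x_*(T)\in\mathcal W_j)$ at all times. Hence $\mathbb Ex_*$ solves (17) with
$$\bar p=\sum_j\mathbb P(x_*(T)\in\mathcal W_j)\,p_j.$$
It follows that the type means of any equilibrium solve (8), with $\Lambda$ equal to its CDM. This holds whatever the value of $\Delta(T)$.

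(i) By Theorem 1, $F(\Lambda)$ is the CDM of $\bar x^\Lambda$. If $\bar x$ is an equilibrium with CDM $\Lambda$, uniqueness in (8) gives $\bar x=\bar x^\Lambda$. Hence $F(\Lambda)=\Lambda$.

Conversely, let $F(\Lambda)=\Lambda$. The function $m^s$ from (8) and the mean of the best response to $\bar x^\Lambda$ solve (17) with the same data. They coincide, so $\bar x^\Lambda$ is an equilibrium. A fixed point is recovered from its path as the CDM, so the correspondence is injective.

(ii) The function $z_\Lambda^s$ is affine in $\Lambda$, and $\rho_j^s(0,\cdot)$ is bounded and continuous. So $F$ is continuous, and Brouwer's theorem gives a fixed point.

(iii) For $k=1$, we have $q(t)=e^{A'(T-t)}q(T)$ and $m(T)=e^{AT}m_0-Gq(T)$, where $G=\int_0^Te^{At}Se^{A't}dt$. The terminal condition becomes
$$(M^{-1}+G)\,q(T)=e^{AT}m_0-\bar p.$$
This is uniquely solvable, so $\Delta(T)\ne0$, and
$$m(T)=(I_n+GM)^{-1}(e^{AT}m_0+GM\bar p).\tag{18}$$
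Under controllability, $G\succ0$ and $(M^{-1}+G)^{-1}\preceq G^{-1}$. This bounds $q$, and then $m$, uniformly in $M$, $Q$ and $\Lambda$.

(iv) The function $\Delta$ is entire and $\Delta(0)=1$, so its zeros are isolated. If $\Delta(T)=0$, choose a vector $\ell\ne0$ with $\ell'D_2=0$. Since $[D_1\;D_2]$ has full row rank, $\ell'D_1\ne0$. By (9), any equilibrium satisfies
$$\ell'D_1m(0)=-\ell'\mathbf M\bar p.$$
The right side is bounded over $\mathcal S$. The left side can be made arbitrarily large by the choice of $m(0)$. ∎

## Appendix C

Assumption 2 is in force throughout this appendix. By Theorem 1, $Y=e'MZ$ is a scalar diffusion,
$$dY=b_1\psi(t,Y)\,dt+\sqrt{a_1}\,d\tilde w,$$
where $\tilde w$ is a Brownian motion and $a_1>0$. Moreover, $\psi(t,Y(t))$ is a martingale with terminal value $\hat d(Y(T))$.

### Proof of Lemma 3

*The fixed point equation.* Here $\bar p=c+\mu e$. Put $\hat\gamma=e'M(I_n+GM)^{-1}GMe$. It is positive because $(I_n+GM)^{-1}G=(G^{-1}+M)^{-1}$. By (18),
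$$e'M(m(T)-c)=H+\hat\gamma\mu.$$
By (17), $\frac d{dt}z_\Lambda(t,m(t))=bMe\,\mu$. Integrating gives
$$e'Mz_\Lambda(0,x(0))=\xi+H+(\hat\gamma-\gamma_Q)\mu.$$
When $Q=0$, the function $\beta$ does not depend on $\bar x$, so the left side does not depend on $\mu$. Hence $\hat\gamma=\gamma_0$.

By (6) and (10),
$$\sum_jF(\Lambda)_{1j}d_j=\Psi(H+J\mu).$$
So a fixed point gives a solution of (11). Since $F(\Lambda)$ depends only on $\mu$, distinct fixed points give distinct solutions. Conversely, a solution $\mu$ lies in $[d_1,d_l]$. For any $\Lambda$ with mean $\mu$, the matrix $F(\Lambda)$ also has mean $\mu$, and is therefore a fixed point.

*Monotonicity.* For $\dot x=Ax+Bu$ with $x(0)=0$, put $v=u+R^{-1}B'\Pi x$. Completing squares gives
$$e'Mx(T)-\|x(T)\|_M^2-\int_0^T(\|x\|_Q^2+\|u\|_R^2)\,dt=\int_0^T(e'M\Phi Bv-\|v\|_R^2)\,dt.$$
The maximum of the right side is $\gamma_Q/2$. For each $u$, the left side is nonincreasing in $Q$. So $\gamma_Q$ is nonincreasing.

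*Analyticity.* We use a Picard iteration on widening complex strips, an idea familiar from [14]. Let $P_{t,s}$ now be convolution with $\mathcal N(0,\int_t^sa_1)$. For $0\le t<\delta<T$,
$$\psi(t)=P_{t,\delta}\psi(\delta)+\frac12\int_t^\delta b_1(s)\,\partial_yP_{t,s}\big(\psi(s)^2\big)\,ds.$$
Keep $\psi(\delta)$ fixed. Consider the right side as a map on bounded continuous functions on
$$\{(t,y):0\le t<\delta,\ y\in\mathbb C,\ |\mathrm{Im}\,y|<\sqrt{\delta-t}\}$$
that are holomorphic in $y$.

To evaluate $P_{t,s}$ at such a $y$, move the line of integration to imaginary part $\sqrt{(\delta-s)/(\delta-t)}\;\mathrm{Im}\,y$. This differs from $\mathrm{Im}\,y$ by at most $\sqrt{s-t}$. Along that line, the Gaussian kernel and its derivative have $L^1$ norms at most $C$ and $C(s-t)^{-1/2}$, with $C$ independent of $\delta$.

For small $\delta$, the map is therefore a contraction of the ball of radius $2C\max_j|d_j|$. On the real line its fixed point equals $\psi$, since bounded solutions are unique by the weighted norm estimate used for (14).

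So $\psi(0,\cdot)$ has a bounded holomorphic extension to a strip, and so does its average $\Psi$. The analytic function $\mu-\Psi(H+J\mu)$ has all its real zeros in $[d_1,d_l]$, so it has finitely many. ∎

### Two Lemmas on Sign Changes

The next lemma is a form of the Sturm, or variation diminishing, property [11], [12]. We include a proof that covers discontinuous data and tangential zeros.

**Lemma 6.** Let $Y$ be the diffusion above or a Brownian motion, on an interval $[0,t_1]$ with $t_1>0$. Let $\varphi$ have at most linear growth and at most countably many discontinuities. Put $V(y)=\mathbb E[\varphi(Y(t_1))\mid Y(0)=y]$. Then:

(a) $\mathrm{sc}(V)\le\mathrm{sc}(\varphi)$.

(b) If $V$ has finitely many zeros, their number is at most $\mathrm{sc}(\varphi)$.

*Proof.* (a) Let $V(t,y)$ be the same conditional expectation from time $t$, with $V(t_1,\cdot)=\varphi$. As in (15), it is continuous for $t<t_1$. By martingale convergence, $V(t,Y(t))$ is a continuous martingale on all of $[0,t_1]$.

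Suppose that $V$ alternates in sign at $y_0<\dots<y_r$. Start $Y$ at $y_i$. With positive probability the martingale never vanishes, since otherwise optional stopping would give $V(y_i)=0$. Choose one such sample path that ends at a continuity point of $\varphi$.

The paths chosen for $i-1$ and $i$ never meet, because $V(t,\cdot)$ has opposite signs on them. So the endpoints are in increasing order, and $\varphi$ alternates in sign at them.

(b) Let $V_1(y)=\mathbb E[|\varphi(Y(t_1))|\mid Y(0)=y]$. This function is continuous. It is positive because the law of $Y(t_1)$ is equivalent to Lebesgue measure and $V\not\equiv0$.

For $0<\delta<1$, the functions $\varphi\pm\delta|\varphi|$ have the same signs and continuity points as $\varphi$. By (a), $\mathrm{sc}(V\pm\delta V_1)\le\mathrm{sc}(\varphi)$.

Suppose that $V$ crosses zero at $r_0$ points, touches it from above at $r_+$ points, and touches it from below at $r_-$ points. For small $\delta$, we have $\mathrm{sc}(V\mp\delta V_1)\ge r_0+2r_\pm$. Averaging the two bounds gives $r_0+r_++r_-\le\mathrm{sc}(\varphi)$. ∎

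We use the following standard facts [15].

- Weak limits of unimodal laws are unimodal.
- Affine images of log-concave laws are log-concave.
- The convolution of a log-concave law on $\mathbb R$ with a unimodal law is unimodal (Ibragimov's theorem).
- If $X$ is unimodal and symmetric about zero, then $\mathbb P(|X-x|\le y)$ is even in $x$ and nonincreasing in $|x|$.

**Lemma 7.** If $\Gamma$ is the distribution function of a law that is not unimodal, then $\mathrm{sc}(\Gamma-\ell)\ge5$ for some strictly increasing affine function $\ell$.

*Proof.* The convolution of this law with a centered Gaussian of small enough positive variance is not unimodal. Let $\tilde\Gamma$ be its distribution function and $\phi$ its density. The function $\phi$ is positive and continuous, and vanishes at infinity. So there are $y_1<y_2<y_3$ with $\phi(y_2)<\min\{\phi(y_1),\phi(y_3)\}$. We may take $y_2$ to minimize $\phi$ on $[y_1,y_3]$. Put
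$$\ell(y)=\tilde\Gamma(y_2)+(\phi(y_2)+\delta)(y-y_2).$$
For small $\delta>0$, the function $\tilde\Gamma-\ell$ has signs $+,-,+,-,+,-$ at the following places: near $-\infty$, at $y_1$, just left of $y_2$, just right of $y_2$, at $y_3$, and near $+\infty$. Centered Gaussian convolution preserves $\ell$, so Lemma 6(a) gives the result. ∎

### Explicit Formulas

Under Assumption 1, $b_1=\eta a_1$, and the Hopf–Cole transformation used in [4] applies. Let $X\sim\mathcal N(0,1)$ and $\tau=\int_t^Tb_1$. Substitution into (4) and uniqueness give
$$U_1(t,y)=\frac1\eta\log\mathbb E\,e^{\eta f_1(y+\sqrt{\tau/\eta}\,X)}.$$
Thus $\psi(t,y)=\psi^\circ(\tau,y)$, where
$$\psi^\circ(\tau,y)=\frac{\mathbb E\big[\hat d(y+\sqrt{\tau/\eta}\,X)\,e^{\eta f_1(y+\sqrt{\tau/\eta}\,X)}\big]}{\mathbb E\,e^{\eta f_1(y+\sqrt{\tau/\eta}\,X)}}.\tag{19}$$
The function $\psi^\circ$ does not depend on $Q$.

For $n=1$, equations (3) imply $\frac{d^2}{dt^2}(1/\Phi)=\lambda^2/\Phi$. At $T$, the function $1/\Phi$ has value $1$ and derivative $A-MS$. Therefore
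$$\frac1{\Phi(t)}=\cosh\lambda(T-t)+(MS-A)\frac{\sinh\lambda(T-t)}\lambda.$$
It follows that $\frac d{dt}[\Phi(t)\lambda^{-1}\sinh\lambda(T-t)]=-\Phi(t)^2$. Since $\gamma_Q=MS\int_0^T\Phi^2dt$, this proves (12). In particular, $\gamma_Q$ and $\Phi(0)$ are positive and continuous in $Q$, and decrease strictly to zero as $Q\to\infty$.

**Lemma 8.** Let $l=2$. Then $\psi(0,y)=d\,(2\mathbb P(\varepsilon\le y)-1)$ for a symmetric unimodal random variable $\varepsilon$. Under Assumption 1, the following also hold.

(a) The law of $\varepsilon$ is log-concave.

(b) For $y>0$, $\psi^\circ(\tau,y)$ is decreasing in $\tau$ and is at least $d\tanh(\eta dy)$.

*Proof.* The function $\psi(0,\cdot)$ is odd by uniqueness in (4), and nondecreasing by convexity of $U$. It tends to $\pm d$ at $\pm\infty$ because $Y$ has bounded drift. This defines a symmetric $\varepsilon$.

For any $\tilde H\in\mathbb R$ and $\tilde J>0$, the martingale property gives
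$$y-\tilde H-\tilde J\psi(0,y)=\mathbb E\big[Y(T)-\tilde H-(\tilde J+\gamma_Q)\hat d(Y(T))\mid Y(0)=y\big].$$
The function of $Y(T)$ on the right is increasing on each half-line, so it has at most three sign changes. By Lemmas 6(a) and 7, $\varepsilon$ is unimodal.

Now let Assumption 1 hold. Put
$$\mathcal I(u)=\int_0^\infty e^{us-s^2/2}ds,\qquad\omega=\mathcal I'/\mathcal I.$$
Integration by parts gives $\mathcal I'=1+u\mathcal I$. Hence
$$\omega(u)=u+\frac1{\mathcal I(u)}>\max(u,0),\qquad\omega'=1-\omega(\omega-u)<1.$$
Let $\kappa=d\sqrt{\eta\tau}$ and $\zeta=y\sqrt{\eta/\tau}$, and let a subscript $\pm$ denote evaluation at $\kappa\pm\zeta$. Splitting the expectations in (19) at zero gives $\psi^\circ=d\,\chi(\zeta)$, where $\chi=(\mathcal I_+-\mathcal I_-)/(\mathcal I_++\mathcal I_-)$. Equivalently,
$$\psi^\circ(\tau,y)=d\tanh\Big(\eta dy+\frac12\int_{-\zeta}^{\zeta}\frac{ds}{\mathcal I(\kappa+s)}\Big).\tag{20}$$
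For $y>0$, increasing $\tau$ increases $\kappa$ and decreases $\zeta$. Since $\mathcal I$ is positive and increasing, (b) follows.

For (a), fix $\kappa$ and put $\Theta=(\omega_+-\omega_-)/(\omega_++\omega_-)$. The identities for $\omega$ give
$$\begin{aligned}
\chi'&=\tfrac12(1-\chi^2)(\omega_++\omega_-),\\
\chi\,(\omega_++\omega_-)&=2\kappa\chi+2\zeta-(\omega_+-\omega_-),\\
\frac{\omega'(\kappa+\zeta)-\omega'(\kappa-\zeta)}{\omega_++\omega_-}&=-(\omega_+-\omega_-)+\zeta+\kappa\Theta.
\end{aligned}$$
By the first line, $(\log\chi')'$ is the third line minus the second. Thus
$$(\log\chi')'=-2\kappa\chi-\zeta+\kappa\Theta.$$
Finally,
$$\Theta'=\frac{2\big(\omega'(\kappa+\zeta)\,\omega_-+\omega'(\kappa-\zeta)\,\omega_+\big)}{(\omega_++\omega_-)^2}<\frac2{\omega_++\omega_-}<\frac1\kappa.$$
So $(\log\chi')''<0$. At $\tau=\gamma_Q$, the density of $\varepsilon$ is a rescaling of $\chi'$, which proves (a). ∎

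### Proof of Theorem 4

Define
$$h(t,y)=y-H-\Big(\gamma_0-\int_t^Tb_1\,ds\Big)\psi(t,y),\qquad h(T,y)=y-H-\gamma_0\hat d(y).$$
Since $\psi(t,Y(t))$ is a martingale,
$$\mathbb E[Y(T)\mid Y(t)=y]=y+\psi(t,y)\int_t^Tb_1\,ds.$$
Consequently,
$$h(t,y)=\mathbb E[h(T,Y(T))\mid Y(t)=y].\tag{21}$$
As $\mathbb E\xi=0$, we also have
$$\bar h(y):=\mathbb E\,h(0,y+\xi)=y-H-J\Psi(y).$$
The maps $y=H+J\mu$ and $\mu=\Psi(y)$ match the solutions of (11) with the zeros of $\bar h$. Thus $\bar h$ has exactly $N_e<\infty$ zeros.

(i) The function $h(T,\cdot)$ has slope one on each interval where $\hat d$ is constant, and jumps strictly downward between these intervals. It can pass from negative to positive values only through a zero interior to one of them.

The $j$th interval has such a zero exactly when it contains $H+\gamma_0d_j$ in its interior. By (18), this means that $p_j$ is self-sustaining. So there are $\nu$ upward sign changes. Since $h(T,\cdot)$ is negative near $-\infty$ and positive near $+\infty$,
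$$\mathrm{sc}(h(T,\cdot))=2\nu-1.$$
If $\xi=0$, apply Lemma 6(b) to (21). Otherwise $\xi$ is a nondegenerate centered Gaussian. Lemma 6(b) for Brownian motion, followed by Lemma 6(a) for $Y$, gives
$$N_e\le\mathrm{sc}(h(0,\cdot))\le2\nu-1.$$

(ii) As $Q\to\infty$, (12) gives $\gamma_Q\to0$ and $\xi\to0$ almost surely. By (19) and dominated convergence, $\Psi\to\hat d$ and $\bar h\to h(T,\cdot)$ at every continuity point of $\hat d$. So $\bar h$ has at least $2\nu-1$ sign changes for large $Q$, and (i) gives equality.

As $M\to\infty$, the point $(e^{AT}m_0+GMp_j)/(1+GM)$ tends to $p_j$. Hence $\nu=l$ for large $M$.

(iii) Here $\xi=0$, so
$$\bar h_Q(y)=y-H-(\gamma_0-\gamma_Q)\psi^\circ(\gamma_Q,y).$$
Let $Q_1\preceq Q_2$, so that $0<\gamma_{Q_2}\le\gamma_{Q_1}$. If these numbers are equal, the two functions coincide. Otherwise, in the game with weight $Q_1$, choose $t_1\in(0,T)$ with $\int_{t_1}^Tb_1=\gamma_{Q_2}$. In that game,
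$$h(0,\cdot)=\bar h_{Q_1},\qquad h(t_1,\cdot)=\bar h_{Q_2}.$$
By (21) and Lemma 6(b), $N_e(Q_1)\le\mathrm{sc}(\bar h_{Q_2})\le N_e(Q_2)$.

(iv) Take $\varepsilon$ from Lemma 8, independent of $\xi$. Then
$$\Psi(y)=d\,\big(2\mathbb P(\varepsilon-\xi\le y)-1\big).\tag{22}$$
Under either hypothesis, one of $\varepsilon$ and $-\xi$ is log-concave and the other is unimodal. So their sum is unimodal. The function $\Psi'$ is analytic and nonconstant, so it first increases strictly and then decreases strictly. Thus $\bar h'=1-J\Psi'$ has at most two zeros. Rolle's theorem gives $N_e\le3$.

(v) By (12), $J>0$. The variable $\xi$ is a nonzero multiple of $x(0)-m_0$. Neither $J$ nor $\xi$ depends on $\sigma,p_1,p_2$.

Apply Lemma 7 to the distribution function $\Gamma$ of $-\xi$. The destinations can be chosen to give any $d>0$ and any $H\in\mathbb R$. Choose them so that
$$\ell(y)=\frac{y-H+Jd}{2Jd}.$$
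By (22),
$$\bar h(y)=-2Jd\,\big(\mathbb P(\varepsilon-\xi\le y)-\ell(y)\big).$$
As $\sigma\to0$, we have $\eta\to\infty$, so $\varepsilon\to0$ in probability by Lemma 8(b). The probability above therefore converges to $\Gamma$ at six continuity points where $\Gamma-\ell$ alternates in sign. For small $\sigma>0$, the function $\bar h$ has at least five zeros. ∎

### Proof of Theorem 5

*The count at fixed $Q$.* For $Q=0$ we have $J=0$ and $N_e=1$. Let $Q>0$. By symmetry and the proof of Theorem 4(iv), $\Psi$ is odd, and $\Psi'$ is positive and strictly decreasing on $[0,\infty)$. Put $K(y)=J\Psi(y)-y$. The equilibria correspond to the solutions of $K(y)=-H$.

If $J\Psi'(0)\le1$, then $K$ is strictly decreasing. So $H_*=0$ and $N_e=1$.

If $J\Psi'(0)>1$, then $K'$ has exactly two zeros $\pm y_*$. It is positive between them and negative outside, and $K(\pm y_*)=\pm H_*$ with $H_*>0$. Therefore
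$$N_e=3\ \text{ if }|H|<H_*,\qquad N_e=2\ \text{ if }|H|=H_*,\qquad N_e=1\ \text{ if }|H|>H_*.\tag{23}$$
When $N_e=3$, the signs of $K'=J\Psi'-1$ at the three roots give the stated slopes.

*Dependence on $Q$.* We show that $\Psi(y)$ is nondecreasing in $Q$ for $y>0$, by the peakedness comparison of Birnbaum [16]. By (22) and symmetry,
$$\Psi(y)=d\,\mathbb P(|\varepsilon-\xi|\le y).$$
Let $Q_1<Q_2$, and index the variables accordingly. By (12), $|\xi_2|\le|\xi_1|$. By (12) and Lemma 8(b), $|\varepsilon_2|$ is stochastically smaller than $|\varepsilon_1|$. Apply the last of the four facts listed above, first to $\varepsilon_1$ and then to $\xi_2$. This gives
$$\mathbb P(|\varepsilon_1-\xi_1|\le y)\le\mathbb P(|\varepsilon_1-\xi_2|\le y)\le\mathbb P(|\varepsilon_2-\xi_2|\le y).$$

Since $J$ is strictly increasing in $Q$, so is $J\Psi'(0)$. For the same reason, $H_*$ is nondecreasing, and is strictly increasing where it is positive.

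Both functions are continuous in $Q$. For $H_*$, the maximum may be taken over $[0,\gamma_0d]$, and $\Psi$ is jointly continuous in $(Q,y)$. For the gain, use
$$\Psi'(0)=\mathbb E\,\partial_y\psi^\circ(\gamma_Q,\xi),\qquad0\le\partial_y\psi^\circ(\tau,y)\le\partial_y\psi^\circ(\tau,0),$$
and dominated convergence. The gain vanishes at $Q=0$, so $H_*=0$ for small $Q$.

We always have $H_*\le Jd<\gamma_0d$. As $Q\to\infty$, $J\to\gamma_0$ and $\Psi(y)\to d$ for each $y>0$. Hence $H_*\to\gamma_0d$.

*The threshold.* In the scalar game,
$$H=\frac{\sqrt M\,(e^{AT}m_0-c)}{1+GM},\qquad\gamma_0=\frac{GM}{1+GM},\qquad d=\sqrt M\,\frac{p_2-p_1}2.$$
So (13) is equivalent to $|H|<\gamma_0d$. If it fails, then $H_*<|H|$ for every $Q$, which proves (i).

If it holds, then $0<Q_c<\infty$, $H_*(Q_c)=|H|$, and $H_*>|H|$ for $Q>Q_c$. When $H\neq0$, we have $H_*<|H|$ for $Q<Q_c$. When $H=0$, we have $H_*=0$, and so $J\Psi'(0)\le1$, for $Q\le Q_c$. Together with (23), this proves (ii).

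*The symmetric branches.* Let $H=0$. By continuity, the gain equals one at $Q_c$. For $Q>Q_c$, the number $\mu(Q)$ is the unique positive solution of
$$\Psi(J\mu)/\mu=1.$$
The left side is jointly continuous, strictly decreasing in $\mu>0$, and strictly increasing in $Q$. So $\mu(Q)$ is continuous and strictly increasing. At $Q_c$ the left side is less than one for every $\mu>0$, and as $Q\to\infty$ it tends to $d/\mu$. Hence $\mu(Q)\to0$ as $Q\downarrow Q_c$, and $\mu(Q)\to d$ as $Q\to\infty$. This proves (iii). ∎

## References

[1] W. A. Brock and S. N. Durlauf, "Discrete choice with social interactions," *Review of Economic Studies*, vol. 68, 2001.

[2] M. B. Gordon, J.-P. Nadal, D. Phan, and V. Semeshenko, "Discrete choices under social influence: Generic properties," *Mathematical Models and Methods in Applied Sciences*, vol. 19, 2009.

[3] R. Salhab, R. P. Malhamé, and J. Le Ny, "A dynamic game model of collective choice in multi-agent systems," arXiv:1506.09210, 2015.

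[4] R. Salhab, R. P. Malhamé, and J. Le Ny, "Collective stochastic discrete choice problems: A Min-LQG game formulation," arXiv:1604.08136, 2016.

[5] A. A. Rezaei Lori and P. Grover, "Symmetry-breaking in a discrete-choice LQG mean field game," arXiv:2610.05730, 2026.

[6] M. Bardi and M. Fischer, "On non-uniqueness and uniqueness of solutions in finite-horizon mean field games," arXiv:1707.00628, 2017.

[7] B. Hajek and M. Livesay, "On non-unique solutions in mean field games," arXiv:1903.05788, 2019.

[8] E. Bayraktar and X. Zhang, "On non-uniqueness in mean field games," arXiv:1908.06207, 2019.

[9] M. Huang, R. P. Malhamé, and P. E. Caines, "Large population stochastic dynamic games: Closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Communications in Information and Systems*, vol. 6, 2006.

[10] J.-M. Lasry and P.-L. Lions, "Mean field games," *Japanese Journal of Mathematics*, vol. 2, 2007.

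[11] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[12] S. Angenent, "The zero set of a solution of a parabolic equation," *Journal für die reine und angewandte Mathematik*, vol. 390, 1988.

[13] G. M. Lieberman, *Second Order Parabolic Differential Equations*. World Scientific, 1996.

[14] Z. Grujić and I. Kukavica, "Space analyticity for the Navier–Stokes and related equations with initial data in $L^p$," *Journal of Functional Analysis*, vol. 152, 1998.

[15] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*. Academic Press, 1988.

[16] Z. W. Birnbaum, "On random variables with comparable peakedness," *Annals of Mathematical Statistics*, vol. 19, 1948.
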